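\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SN}{\operatorname{SN}}
\allowdisplaybreaks[4]

\begin{document}

\title{Zero-Error Entanglement Cost of Two-Qubit and \\ Isotropic States, and Expectation of $\ell_{\alpha}$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the zero-error entanglement cost of every two-qubit state and every isotropic state under local operations and classical communication.
For an entangled two-qubit state with Wootters numbers $\lambda_{1} \ge \dots \ge \lambda_{4}$, the cost is $\log_{2}( 2\lambda_{1} / \sum_{i} \lambda_{i} )$ Bell pairs.
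The formula is exact at finite length: a product of two-qubit states requires precisely the sum of their costs, rounded up.
For an $n$-dimensional isotropic state of fidelity $F \ge 1/n$, the cost is $\log_{2}(nF)$ Bell pairs.
As applications, we obtain the cost of exact parallel simulation of qubit channels and depolarizing channels.
For isotropic states, we also determine the regularized entanglement of formation defined by Arimoto's conditional entropy of each order $\alpha \in [0, \infty)$.
It is constant for $\alpha \le \frac{1}{2}$ and equals its one-copy value for $\alpha \ge \frac{1}{2}$, which yields the strong converse exponent of entanglement dilution.
\end{abstract}

\section{Introduction}

A mixed bipartite state can be decomposed into pure states in many ways.
Each decomposition defines a pair of random variables $(X, Y)$, where $Y$ labels the pure state and $X$ follows its squared Schmidt coefficients.
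The minimum of $H(X \mid Y)$ is the entanglement of formation, and its regularization is the cost of preparing the state with vanishing error \cite{hht}.
The minimum was computed for two qubits by Wootters \cite{wootters} and for isotropic states by Terhal and Vollbrecht \cite{tv}.
Recent work \cite{fang, dsyaw, af} has shown that neither formula needs regularization.

Less is known about \emph{exact} preparation, whose cost is the growth rate of the Schmidt number of many copies.
Terhal and Horodecki \cite{th} gave a lower bound for isotropic states, and found one such state of which two copies need only one Bell pair.
Yue and Chitambar \cite{yc} found, for each $N$, entangled states whose Schmidt number stays constant up to $N$ copies, and thereby computed the cost at isolated parameter values.
To our knowledge, the cost was not known even for the full family of two-qubit isotropic states.
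Formulas are available for the larger class of operations that preserve positivity of the partial transpose \cite{ape}.

Our starting point is the tight bound of Sakai and Iwata \cite{si} between $H(X \mid Y)$ and the expectation of the $\ell_{\alpha}$-norm.
Their explicit boundary for $\alpha = \frac{1}{2}$ coincides with the Terhal--Vollbrecht curve, so one of its coordinates is the vanishing-error cost of isotropic states.
We show that the logarithm of the other coordinate is the zero-error cost.

The main step is Lemma \ref{lem:split}, which shows that certain mixed states behave as exact fractions of a maximally entangled state.
From it, Theorems \ref{th:general} and \ref{th:main} give the zero-error cost of all two-qubit and all isotropic states, together with the exact number of maximally entangled pairs needed for any finite number of copies.
Corollary \ref{cor:generic} shows that, in any finite dimensions, the Schmidt number of almost every entangled state is strictly submultiplicative.
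Section \ref{subsect:channels} treats channel simulation and postselected distillation.
Section \ref{subsect:orders} treats all orders $\alpha$ for isotropic states by means of a norm compression inequality, which is proved in the appendices.

\section{Preliminaries}

\subsection{Bipartite states and their information measures}

Let $\mathcal{P}_{n}$ be the set of probability vectors of length $n$, and let $\| \bvec{p} \|_{\alpha} \triangleq (\sum_{i} p_{i}^{\alpha})^{1/\alpha}$.
As in \cite{si}, $\bvec{u}_{n}$ is the uniform vector and $\bvec{v}_{n}(p) \triangleq (1-(n-1)p, p, \dots, p)$ for $p \in [0, \frac{1}{n}]$.
For finitely valued $(X, Y)$, Arimoto's conditional entropy \cite{arimoto} is
\begin{align}
H_{\alpha}(X \mid Y) \triangleq \frac{\alpha}{1-\alpha} \ln \mathbb{E}[ \| P_{X|Y}(\cdot \mid Y) \|_{\alpha} ] , \qquad \alpha \in (0,1) \cup (1,\infty) .
\end{align}
Its limits are $H_{1}(X \mid Y) = H(X \mid Y)$ and $H_{0}(X \mid Y) = \max_{y} \ln |\operatorname{supp} P_{X|Y}(\cdot \mid y)|$.
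It is nonincreasing in $\alpha$ and additive for independent pairs.

All Hilbert spaces are finite dimensional.
We identify $|\psi\rangle = \sum_{i,j} Z_{ij} |i\rangle |j\rangle$ with the matrix $Z$, and write $\psi$ for $|\psi\rangle\langle\psi|$.
For a unit vector, the squared singular values of $Z$ form a probability vector $\bvec{p}(\psi)$.
Thus $\| \bvec{p}(\psi) \|_{\alpha} = \| Z \|_{2\alpha}^{2}$, where norms of matrices are Schatten norms.
A finite decomposition $\rho = \sum_{y} P_{Y}(y) \psi_{y}$ defines $(X, Y)$ by $P_{X|Y}(\cdot \mid y) = \bvec{p}(\psi_{y})$.
Minimizing over decompositions, we put
\begin{align}
E_{\alpha}(\rho) \triangleq \min H_{\alpha}(X \mid Y) , \qquad
E_{\alpha}^{\infty}(\rho) \triangleq \lim_{N \to \infty} \frac{1}{N} E_{\alpha}(\rho^{\otimes N}) .
\end{align}
The minimum exists by Carath\'{e}odory's theorem and compactness, and the limit exists by subadditivity.
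The integer $\SN(\rho) \triangleq \mathrm{e}^{E_{0}(\rho)}$ is the \emph{Schmidt number} \cite{th}.

Let $|\Phi_{n}\rangle \triangleq n^{-1/2} \sum_{i} |ii\rangle$; the state $\Phi_{2}$ is a Bell pair.
For $n \ge 2$, the \emph{isotropic state} of fidelity $F$ is
\begin{align}
\rho_{n,F} \triangleq F \Phi_{n} + (1-F) \frac{I - \Phi_{n}}{n^{2}-1} .
\end{align}
It is separable for $F \le \frac{1}{n}$.
\emph{Twirling}, i.e., averaging over conjugations by $U \otimes \bar{U}$, maps a state $\sigma$ to $\rho_{n,F}$ with $F = \Tr \sigma \Phi_{n}$.
The average can be taken over finitely many unitaries.

For positive semidefinite operators, we write $\sigma \preceq \rho$ if
\begin{align}
\sigma = \sum_{k} (A_{k} \otimes B_{k}) \, \rho \, (A_{k} \otimes B_{k})^{\dagger}
\end{align}
for finitely many rectangular matrices $A_{k}, B_{k}$.
For states, this means that local operations and classical communication (LOCC) convert $\rho$ into $\sigma$ with positive probability.
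The relation is transitive, is compatible with tensor products, and implies $\SN(\sigma) \le \SN(\rho)$.
For a state $\rho$, the set $\{ \sigma : \sigma \preceq \rho \}$ is a convex cone that contains all separable operators.

\subsection{Known bounds and formulas}

We recall three groups of results.
The first is the case $\alpha = \frac{1}{2}$ of \cite[Theorem 4 and Section III-B]{si}.

\begin{fact}
\label{fact:si}
If $X$ takes $n$ values and $H(X \mid Y) = h$, then the largest possible value of $\mathbb{E}[ \| P_{X|Y}(\cdot \mid Y) \|_{1/2} ]$ is
\begin{align}
L_{n}(h) \triangleq
\begin{cases}
\| \bvec{v}_{n}(p) \|_{1/2} \ \text{with} \ H(\bvec{v}_{n}(p)) = h & \text{if} \ h \le \ln n - (1-\frac{2}{n}) \ln (n-1) , \\
n - \dfrac{(n-2)(\ln n - h)}{\ln (n-1)} & \text{otherwise} .
\end{cases}
\end{align}
The function $L_{n}$ is strictly increasing on $[0, \ln n]$.
\end{fact}

\begin{fact}[\cite{nielsen, th, hht}]
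\label{fact:cost}
A state $\rho$ can be prepared exactly from $\Phi_{M}$ by deterministic LOCC if and only if $\SN(\rho) \le M$.
Hence $E_{0}^{\infty}(\rho)$ is the zero-error entanglement cost in nats.
The cost with vanishing error is $E_{1}^{\infty}(\rho)$.
\end{fact}

The \emph{Wootters numbers} $\lambda_{1} \ge \dots \ge \lambda_{4}$ of a two-qubit state $\rho$ are the square roots of the eigenvalues of $\rho \tilde{\rho}$, where $\tilde{\rho} \triangleq (\sigma_{y} \otimes \sigma_{y}) \bar{\rho} (\sigma_{y} \otimes \sigma_{y})$.
Their sum is $\| \sqrt{\rho} \sqrt{\tilde{\rho}} \|_{1} \le 1$.

\begin{fact}[\cite{wootters, dsyaw, af}]
\label{fact:wootters}
For a two-qubit state, let $C(\rho) \triangleq \max\{ 0, \lambda_{1}-\lambda_{2}-\lambda_{3}-\lambda_{4} \}$.
Then $L_{2}(E_{1}(\rho)) = 1 + C(\rho)$ and $E_{1}^{\infty}(\rho) = E_{1}(\rho)$.
In particular, $\rho$ is entangled if and only if $C(\rho) > 0$.
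\end{fact}

\section{Zero-error entanglement cost}

We begin with the converse, which is the argument of \cite{th} combined with local filtering.
Define
\begin{align}
\kappa(\rho) \triangleq \sup \{ m \Tr \sigma \Phi_{m} \mid m \ge 1 , \ \sigma \preceq \rho \ \text{is a state on} \ \mathbb{C}^{m} \otimes \mathbb{C}^{m} \} .
\end{align}

\begin{lemma}
\label{lem:kappa}
Every state $\sigma$ on $\mathbb{C}^{m} \otimes \mathbb{C}^{m}$ satisfies
\begin{align}
m \Tr \sigma \Phi_{m} \le \mathrm{e}^{E_{1/2}(\sigma)} \le \SN(\sigma) .
\label{eq:half}
\end{align}
Moreover, $1 \le \kappa(\rho) \le \SN(\rho)$ and $\kappa(\rho \otimes \rho') \ge \kappa(\rho) \kappa(\rho')$, and $\rho' \preceq \rho$ implies $\kappa(\rho') \le \kappa(\rho)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:kappa}]
A unit vector satisfies $m |\langle \Phi_{m} | \psi \rangle|^{2} = |\Tr Z|^{2} \le \| Z \|_{1}^{2} = \| \bvec{p}(\psi) \|_{1/2} \le \operatorname{rank} Z$.
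Averaging over a decomposition gives \eqref{eq:half}.
The other claims follow from \eqref{eq:half}, the properties of $\preceq$, and $\Phi_{m} \otimes \Phi_{m'} = \Phi_{mm'}$.
\end{IEEEproof}

We next introduce the states that serve as fractions of $\Phi_{n}$.

\begin{definition}
\label{def:T}
Let $\Delta_{n} \triangleq \frac{1}{n} \sum_{i} |ii\rangle\langle ii|$. Define
\begin{align}
D_{n}(c) & \triangleq \frac{c-1}{n-1} \Phi_{n} + \frac{n-c}{n-1} \Delta_{n} && \text{for} \ 1 \le c \le n , \\
T_{n}(c) & \triangleq \Phi_{n}^{\otimes k} \otimes D_{n}(c / n^{k}) , \quad k = \lfloor \log_{n} c \rfloor , && \text{for} \ c \ge 1 .
\end{align}
\end{definition}

Note that $n \Tr D_{n}(c) \Phi_{n} = c$.
Both kinds of extremal distributions in \cite{si} give decompositions of this state.
If $\| \bvec{v}_{n}(p) \|_{1/2} = c$, then $D_{n}(c)$ is the average of the pure state $\sum_{i} \sqrt{v_{i}(p)} |ii\rangle$ over permutations of the basis.
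If $c$ is an integer, the same holds with $\bvec{u}_{c}$ padded by zeros.
Since $D_{n}(c)$ is affine in $c$, the second decomposition shows that
\begin{align}
\SN(D_{n}(c)) \le \lceil c \rceil .
\label{eq:SN_D}
\end{align}

\begin{lemma}
\label{lem:split}
For $n \ge 2$ and real $a, b \ge 1$, local operations and shared randomness convert $T_{n}(ab)$ exactly into $T_{n}(a) \otimes T_{n}(b)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:split}]
Factors $\Phi_{n}$ can be set aside, and factors $\Delta_{n}$ can be created or discarded freely.
So let $a, b \in [1, n]$, and put
\begin{align}
\tau \triangleq
\begin{cases}
\Delta_{n} \otimes D_{n}(ab) & \text{if} \ ab \le n , \\
\Phi_{n} \otimes D_{n}(ab/n) & \text{if} \ ab > n .
\end{cases}
\end{align}
Each party has a basis indexed by $S = \{ 1, \dots, n \}^{2}$.
A \emph{relabeling} applies the same permutation of $S$ on both sides.
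It suffices to show that $D_{n}(a) \otimes D_{n}(b)$ is a mixture of relabelings of $\tau$.

For a partition $\mathcal{A}$ of $S$, define the state
\begin{align}
\Gamma(\mathcal{A}) \triangleq \frac{1}{n^{2}} \sum_{A \in \mathcal{A}} \ \sum_{x, x' \in A} |xx\rangle\langle x'x'| .
\end{align}
The partition into singletons gives $\Gamma_{0} \triangleq \Delta_{n} \otimes \Delta_{n}$, and the partition with one block gives $\Gamma_{2} \triangleq \Phi_{n} \otimes \Phi_{n}$.
Call a partition \emph{balanced} if it has $n$ blocks of size $n$.
The states $\Phi_{n} \otimes \Delta_{n}$ and $\Delta_{n} \otimes \Phi_{n}$ come from balanced partitions.
Relabelings fix $\Gamma_{0}$ and $\Gamma_{2}$, and act transitively on balanced partitions.
In a uniformly random balanced partition, two distinct points share a block with probability $\frac{n-1}{n^{2}-1} = \frac{1}{n+1}$.
Hence the average of $\Gamma(\mathcal{A})$ over balanced partitions is
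\begin{align}
\frac{n \Gamma_{0} + \Gamma_{2}}{n+1} .
\label{eq:average}
\end{align}

Let $r = \frac{a-1}{n-1}$, $s = \frac{b-1}{n-1}$, $w_{0} = (1-r)(1-s)$, and $w_{2} = rs$.
Expanding the products gives
\begin{align}
D_{n}(a) \otimes D_{n}(b) & = w_{0} \Gamma_{0} + r(1-s) \, \Phi_{n} \otimes \Delta_{n} + (1-r)s \, \Delta_{n} \otimes \Phi_{n} + w_{2} \Gamma_{2} ,
\label{eq:expand} \\
ab - n & = (n-1)(n w_{2} - w_{0}) .
\label{eq:balance}
\end{align}

Suppose that $ab \le n$, so that $n w_{2} \le w_{0}$.
By \eqref{eq:average}, the part $w_{2}(n\Gamma_{0} + \Gamma_{2})$ of \eqref{eq:expand} is a nonnegative combination of balanced states.
Therefore \eqref{eq:expand} is a mixture of states
\begin{align}
t \Gamma_{0} + (1-t) \Gamma(\mathcal{A}) , \qquad t = w_{0} - n w_{2} \overset{\eqref{eq:balance}}{=} \frac{n-ab}{n-1} ,
\end{align}
with $\mathcal{A}$ balanced.
Each of them is a relabeling of $\Delta_{n} \otimes (t \Delta_{n} + (1-t) \Phi_{n}) = \tau$.

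Suppose that $ab > n$.
Treating the part $\frac{w_{0}}{n}(n\Gamma_{0} + \Gamma_{2})$ in the same way, we find that \eqref{eq:expand} is a mixture of states
\begin{align}
t \Gamma_{2} + (1-t) \Gamma(\mathcal{A}) , \qquad t = w_{2} - \frac{w_{0}}{n} \overset{\eqref{eq:balance}}{=} \frac{ab/n - 1}{n-1} .
\end{align}
Each of them is a relabeling of $\Phi_{n} \otimes (t \Phi_{n} + (1-t) \Delta_{n}) = \tau$.
\end{IEEEproof}

Lemmas \ref{lem:kappa} and \ref{lem:split} give matching bounds for the following states.

\begin{definition}
A state $\rho$ is \emph{$(n, c)$-standard} if $\rho \preceq T_{n}(c)$ and $\kappa(\rho) \ge c$.
\end{definition}

For a two-qubit state, define
\begin{align}
c(\rho) \triangleq
\begin{cases}
\dfrac{2\lambda_{1}}{\lambda_{1}+\lambda_{2}+\lambda_{3}+\lambda_{4}} & \text{if $\rho$ is entangled} , \\
1 & \text{otherwise} .
\end{cases}
\label{eq:c}
\end{align}

\begin{lemma}
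\label{lem:standard}
The following statements hold.
\begin{itemize}
\item[(i)] For $F \in [\frac{1}{n}, 1]$, the state $\rho_{n,F}$ is $(n, nF)$-standard.
\item[(ii)] Let $\rho = \sum_{P} q_{P} (P \otimes I) \Phi_{2^{m}} (P \otimes I)$, where $q$ is a distribution on the $m$-qubit Pauli strings with $q_{I} \ge \frac{1}{2}$. Then $\rho$ is $(2, 2^{m} q_{I})$-standard.
\item[(iii)] Every two-qubit state $\rho$ is $(2, c(\rho))$-standard.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:standard}]
In (i) and (ii), the bound on $\kappa$ follows by taking $\sigma$ to be the state itself.
Twirling $D_{n}(nF)$ gives $\rho_{n,F}$, which proves (i).
In (ii), $\rho$ is a mixture of the states $q_{I} \Phi_{2^{m}} + (1-q_{I}) (P \otimes I) \Phi_{2^{m}} (P \otimes I)$ with $P \neq I$.
For each such $P$, some unitary $U$ conjugates $P$ to $\sigma_{z}$ on the last qubit.
Then $U \otimes \bar{U}$ maps the corresponding state to $\Phi_{2}^{\otimes (m-1)} \otimes D_{2}(2q_{I})$, which proves (ii).

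Statement (iii) is immediate for separable states, so let $\rho$ be entangled.
Assume first that $\rho$ is positive definite.
We use the normal form of \cite{klm, vdd} and recall its proof.
The trace of $(A \otimes B) \rho (A \otimes B)^{\dagger}$ is at least a positive multiple of $\| A \|_{2}^{2} \| B \|_{2}^{2}$, so it attains a minimum subject to $\det A = \det B = 1$.
At the minimum, stationarity makes both marginals proportional to the identity.
Local unitaries then diagonalize the real $3 \times 3$ Pauli correlation matrix, and the result is diagonal in the Bell basis.
These operations are invertible and change $\rho\tilde{\rho}$ by a similarity.
A Bell-diagonal operator satisfies $\tilde{\rho} = \rho$, so the normalized Bell weights are $\lambda_{i} / \sum_{j} \lambda_{j}$.
The largest weight exceeds $\frac{1}{2}$ by Fact \ref{fact:wootters}, and a local Pauli operator moves it to $\Phi_{2}$.
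Thus (ii) with $m = 1$ applies.

Now let $\rho$ be singular, and put $\rho_{\varepsilon} = (1-\varepsilon)\rho + \varepsilon I / 4$.
For small $\varepsilon > 0$ this state is entangled, and $c_{\varepsilon} \triangleq c(\rho_{\varepsilon}) \to c(\rho)$ as $\varepsilon \to 0$.
Since $\rho_{\varepsilon} \preceq \rho$, we have $\kappa(\rho) \ge c_{\varepsilon}$, and hence $\kappa(\rho) \ge c(\rho)$.
If $c(\rho) = 2$, we are done because $\rho \preceq \Phi_{2}$.
Otherwise, observe that the operators $(A \otimes B) D_{2}(c) (A \otimes B)^{\dagger}$ are exactly those of the form
\begin{align}
uu^{\dagger} + vv^{\dagger} + (c-1)(uv^{\dagger} + vu^{\dagger})
\label{eq:uv}
\end{align}
with product vectors $u, v$.
By Carath\'{e}odory's theorem, $\rho_{\varepsilon}$ is a sum of $16$ such operators with $c = c_{\varepsilon}$.
The trace of \eqref{eq:uv} is at least $(2-c)(\| u \|^{2} + \| v \|^{2})$, so all these vectors stay bounded as $\varepsilon \to 0$.
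Limits of product vectors are product vectors, and a convergent subsequence gives $\rho \preceq D_{2}(c(\rho))$.
\end{IEEEproof}

We can now determine the Schmidt number of a product within a factor of two, however many factors it has.

\begin{theorem}
\label{th:general}
Let $\rho_{i}$ be $(n, c_{i})$-standard for $i = 1, \dots, N$.
Put $c = \prod_{i} c_{i}$ and $k = \lfloor \log_{n} c \rfloor$.
Then
\begin{align}
c \le \SN(\rho_{1} \otimes \dots \otimes \rho_{N}) \le n^{k} \lceil c / n^{k} \rceil < 2c .
\label{eq:general}
\end{align}
The least number of copies of $\Phi_{n}$ from which deterministic LOCC prepares $\rho_{1} \otimes \dots \otimes \rho_{N}$ exactly is $\lceil \log_{n} c \rceil$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:general}]
Lemma \ref{lem:kappa} gives the first inequality.
Lemma \ref{lem:split} and induction give $\bigotimes_{i} \rho_{i} \preceq \bigotimes_{i} T_{n}(c_{i}) \preceq T_{n}(c)$, so the second follows from \eqref{eq:SN_D}.
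The third holds because $\lceil x \rceil < 2x$ for $x \ge 1$.
Finally, $n^{k} \lceil c / n^{k} \rceil \le n^{\lceil \log_{n} c \rceil}$.
Hence the Schmidt number is at most $n^{j}$, for an integer $j$, if and only if $c \le n^{j}$.
Fact \ref{fact:cost} completes the proof.
\end{IEEEproof}

Combining Theorem \ref{th:general} with Lemma \ref{lem:standard}, we obtain the main result.

\begin{theorem}
\label{th:main}
For any two-qubit states $\rho_{1}, \dots, \rho_{N}$, the least number of Bell pairs from which deterministic LOCC prepares $\rho_{1} \otimes \dots \otimes \rho_{N}$ exactly is
\begin{align}
\left\lceil \sum_{i=1}^{N} \log_{2} c(\rho_{i}) \right\rceil ,
\label{eq:main}
\end{align}
where $c(\cdot)$ is defined in \eqref{eq:c}.
For isotropic states $\rho_{n,F_{1}}, \dots, \rho_{n,F_{N}}$ with all $F_{i} \ge \frac{1}{n}$, the least number of copies of $\Phi_{n}$ is $\lceil \sum_{i} \log_{n} (nF_{i}) \rceil$.
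In particular,
\begin{align}
E_{0}^{\infty}(\rho) = \ln c(\rho) \qquad \text{and} \qquad E_{0}^{\infty}(\rho_{n,F}) = \ln (nF)
\end{align}
for every two-qubit state $\rho$ and every $F \in [\frac{1}{n}, 1]$.
\end{theorem}

The value $\ln(nF)$ is the logarithmic negativity, which bounds the zero-error cost from below under the operations of \cite{ape}.
So those operations give no advantage over LOCC for the exact preparation rate of isotropic states.

\begin{remark}
The upper bound in \eqref{eq:general} cannot be replaced by $\lceil c \rceil$.
Take two copies of $\rho_{2,F}$ with $F = \sqrt{3}/2$, so that $c = 3$.
If the Schmidt number were $3$, equality in \eqref{eq:half} would force each matrix in an optimal decomposition to be proportional to a projection $I - \pi$ of rank three.
Let $\pi_{1}, \pi_{2}$ be the partial traces of $\pi$.
For such a vector, exactly one of the two pairs is found in $\Phi_{2}$ with probability $(\Tr \pi_{1}^{2} + \Tr \pi_{2}^{2} - 1)/6 \le \frac{1}{6}$.
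The required average is $2F(1-F) > \frac{1}{6}$.
\end{remark}

Lemma \ref{lem:split} also gives a bound for general states.

\begin{corollary}
\label{cor:generic}
Let $\sigma$ be a state with $\SN(\sigma) \le n$, where $n \ge 2$, and let $\rho$ be proportional to $\sigma + \varepsilon I$ with $\varepsilon > 0$.
Then
\begin{align}
E_{0}^{\infty}(\rho) \le \ln \frac{n + \varepsilon}{1 + \varepsilon} < \ln n .
\end{align}
Consequently, in any fixed dimensions, Lebesgue-almost every entangled state satisfies $E_{0}^{\infty}(\rho) < \ln \SN(\rho)$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:generic}]
Let $|\psi\rangle = \sum_{i} \sqrt{p_{i}} |a_{i} b_{i}\rangle$ be a Schmidt decomposition with at most $n$ terms.
The local maps $|i\rangle \mapsto \sqrt{n p_{i}} |a_{i}\rangle$ and $|i\rangle \mapsto |b_{i}\rangle$ send $\Phi_{n} + \varepsilon \Delta_{n}$ to $\psi + \varepsilon \tau$, where $\tau = \sum_{i} p_{i} |a_{i} b_{i}\rangle\langle a_{i} b_{i}|$.
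The operator $I - \tau$ is separable, and $\Phi_{n} + \varepsilon \Delta_{n} = (1+\varepsilon) D_{n}(c)$ with $c = \frac{n+\varepsilon}{1+\varepsilon}$.
Averaging over a decomposition of $\sigma$ gives $\rho \preceq D_{n}(c)$.
By Lemma \ref{lem:split} and \eqref{eq:SN_D}, $\SN(\rho^{\otimes N}) < 2c^{N}$.
Every interior point of the convex set $\{ \rho : \SN(\rho) \le n \}$ has the assumed form, and the boundaries of these finitely many sets have measure zero.
\end{IEEEproof}

\subsection{Applications for quantum channels and distillation}
\label{subsect:channels}

Let $J(\mathcal{N})$ be the Choi state of a channel $\mathcal{N}$.
An exact parallel simulation of $\mathcal{N}_{1}, \dots, \mathcal{N}_{N}$ is an entanglement-assisted LOCC protocol that implements $\mathcal{N}_{1} \otimes \dots \otimes \mathcal{N}_{N}$ without error.

\begin{corollary}
\label{cor:channels}
If $J(\mathcal{N}_{i})$ is $(n, c_{i})$-standard for each $i$, then the least number of copies of $\Phi_{n}$ in an exact parallel simulation is $\lceil \sum_{i} \log_{n} c_{i} \rceil$.
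This covers all qubit-to-qubit channels, all $n$-dimensional depolarizing channels with entanglement fidelity at least $\frac{1}{n}$, and all multi-qubit Pauli channels with no-error probability at least $\frac{1}{2}$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:channels}]
A simulation can be used to prepare $\bigotimes_{i} J(\mathcal{N}_{i})$, so Theorem \ref{th:general} gives the lower bound.
Conversely, if this state has Schmidt number at most $M$, the product channel has Kraus operators of rank at most $M$.
As in \cite{bbcw}, the sender applies the corresponding instrument, announces the outcome, and teleports the range of that Kraus operator through $\Phi_{M}$.
\end{IEEEproof}

For example, a qubit Pauli channel with error probability $\delta \le \frac{1}{2}$ costs $1 + \log_{2}(1-\delta)$ Bell pairs per use.
An amplitude damping channel with damping probability $\gamma < 1$ has Wootters numbers $(\sqrt{1-\gamma}, 0, 0, 0)$, and therefore costs one full Bell pair per use.

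The zero-error cost can also be recovered, provided that we may condition on an event of arbitrarily small probability.
Distillation rates of this kind were studied in \cite{rlw}.

\begin{corollary}
\label{cor:distill}
Let $\rho$ be $(n, c)$-standard, let $R > 0$, and put $M = \lceil \mathrm{e}^{NR} \rceil$.
As $N \to \infty$, the supremum of $\Tr \sigma \Phi_{M}$ over states $\sigma \preceq \rho^{\otimes N}$ tends to $1$ if $R < \ln c$, and to $0$ if $R > \ln c$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:distill}]
By \eqref{eq:half} and \eqref{eq:general}, the supremum is at most $2c^{N}/M$.
Now let $R < \ln c$.
By Lemma \ref{lem:kappa} and twirling, $\rho_{m,F} \preceq \rho^{\otimes N}$ for some $m, F$ with $mF \ge c^{N}/2$, and this exceeds $M$ for large $N$.
Project both sides onto the first $M$ basis vectors.
The weight on $\Phi_{M}$ is at least $FM/m$, and the remaining weight is at most $\frac{M^{2}-1}{m^{2}-1} \le \frac{M^{2}}{m^{2}}$.
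After normalization, the infidelity is at most $M/(mF) \le 2M/c^{N}$.
\end{IEEEproof}

\subsection{The case of isotropic states: all orders $\alpha$}
\label{subsect:orders}

Fix $n \ge 2$ and $F \in [\frac{1}{n}, 1]$, and define the classical quantity
\begin{align}
\Lambda_{\alpha} \triangleq \min \left\{ H_{\alpha}(X \mid Y) \ \middle| \ |\mathcal{X}| = n , \ \mathbb{E}[ \| P_{X|Y}(\cdot \mid Y) \|_{1/2} ] \ge nF \right\} .
\label{eq:Lambda}
\end{align}
Fact \ref{fact:si} gives $\Lambda_{1} = L_{n}^{-1}(nF)$.
For the other orders $\alpha \ge \frac{1}{2}$, this minimization was solved by Sakai and Iwata in \cite{si2}.
The next lemma carries their one-copy bounds over to many copies.

\begin{lemma}
\label{lem:tensor}
Let $\alpha \in (\frac{1}{2}, 1)$, and let $W = a n \Phi_{n} + b I$ with $a, b \ge 0$.
Suppose that $\langle \psi | W | \psi \rangle \le \| \bvec{p}(\psi) \|_{\alpha}$ for all unit vectors in $\mathbb{C}^{n} \otimes \mathbb{C}^{n}$.
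Then $\langle \psi | W^{\otimes N} | \psi \rangle \le \| \bvec{p}(\psi) \|_{\alpha}$ for all $N$ and all unit vectors in $(\mathbb{C}^{n})^{\otimes N} \otimes (\mathbb{C}^{n})^{\otimes N}$.
\end{lemma}

Lemma \ref{lem:tensor} is proved in Appendix \ref{app:tensor}.
It says that a norm of the depolarizing map is multiplicative.
The case $n = 2$ follows from the work of King \cite{king1, king2}, and the case where the exponent conjugate to $2\alpha$ is an integer is treated in \cite{dgoyz}.

\begin{theorem}
\label{th:orders}
Let $\rho = \rho_{n,F}$ with $F \in [\frac{1}{n}, 1]$, and let $N \ge 1$.
\begin{itemize}
\item[(i)] If $\alpha \in [0, \frac{1}{2}]$, then $N \ln (nF) \le E_{\alpha}(\rho^{\otimes N}) < N \ln (nF) + \ln 2$.
\item[(ii)] If $\alpha \in [\frac{1}{2}, \infty)$, then $E_{\alpha}(\rho^{\otimes N}) = N \Lambda_{\alpha}$.
\item[(iii)] If $nF$ is not an integer, then $E_{\alpha}^{\infty}(\rho) < E_{\alpha}(\rho)$ for every $\alpha \in [0, \frac{1}{2})$.
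\end{itemize}
\end{theorem}

The case $\alpha = 1$ of (ii) is due to Fang \cite{fang}.

\begin{IEEEproof}[Proof of Theorem \ref{th:orders}]
Statement (i) follows from \eqref{eq:half}, \eqref{eq:general}, and $E_{1/2} \le E_{\alpha} \le E_{0}$.

For (iii), the case $\alpha = 0$ holds because $\SN(\rho)$ is an integer.
For $0 < \alpha < \frac{1}{2}$, put $\theta = \frac{1-\alpha}{\alpha} > 1$.
An optimal decomposition satisfies
\begin{align}
\mathbb{E}[ \| \bvec{p}(\psi_{Y}) \|_{\alpha} ] \ge \mathbb{E}[ \| \bvec{p}(\psi_{Y}) \|_{1/2}^{\theta} ] \ge \left( \mathbb{E}[ \| \bvec{p}(\psi_{Y}) \|_{1/2} ] \right)^{\theta} \ge (nF)^{\theta} .
\end{align}
Equality throughout would make every $\bvec{p}(\psi_{y})$ uniform on exactly $nF$ points, which is impossible.

We turn to (ii).
Take a minimizer of \eqref{eq:Lambda}.
Adding a value of $Y$ that determines $X$ does not increase $H_{\alpha}(X \mid Y)$, so we may assume equality in the constraint.
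Twirling the vectors $\sum_{x} \sqrt{P_{X|Y}(x \mid y)} |xx\rangle$ then gives a decomposition of $\rho$.
Hence $E_{\alpha}(\rho^{\otimes N}) \le N \Lambda_{\alpha}$.
The reverse inequality is immediate if $F \in \{ \frac{1}{n}, 1 \}$, and follows from (i) if $\alpha = \frac{1}{2}$.
So assume $1 < nF < n$.

Let $\frac{1}{2} < \alpha < 1$.
For $c \in [1, n]$, let $\ell(c)$ be the minimum of $\mathbb{E}[ \| \bvec{p} \|_{\alpha} ]$ over random $\bvec{p} \in \mathcal{P}_{n}$ with $\mathbb{E}[ \| \bvec{p} \|_{1/2} ] \ge c$.
This function is convex and nondecreasing, so it has a supporting line $ac + b$ at $c = nF$ with $a \ge 0$.
H\"{o}lder's inequality gives $\ell(c) \ge c \, n^{1/\alpha - 2} = c \, \ell(n)/n$.
Thus $anF + b = \ell(nF) \ge F \ell(n) \ge F(an + b)$, and so $b \ge 0$.
Since $a \| \bvec{p} \|_{1/2} + b \le \| \bvec{p} \|_{\alpha}$ on $\mathcal{P}_{n}$, the operator $W = an\Phi_{n} + bI$ satisfies the hypothesis of Lemma \ref{lem:tensor}.
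Every decomposition of $\rho^{\otimes N}$ therefore satisfies
\begin{align}
\mathbb{E}[ \| \bvec{p}(\psi_{Y}) \|_{\alpha} ] \ge (\Tr W \rho)^{N} = \ell(nF)^{N} ,
\end{align}
which is the required bound.

Next consider an order $\beta > 1$.
The maximum of $\mathbb{E}[ \| \bvec{p} \|_{\beta} ]$ under the same constraint is concave and nonincreasing in $c$.
Let $b - ac$, with $a \ge 0$, be a supporting line at $c = nF$, and put $V = bI - an\Phi_{n}$.
Then
\begin{align}
\| \bvec{p}(\psi) \|_{\beta} \le \langle \psi | V | \psi \rangle , \qquad \Tr V \rho = \mathrm{e}^{-\frac{\beta-1}{\beta} \Lambda_{\beta}} .
\label{eq:V}
\end{align}
Since $b - an \ge \| \bvec{u}_{n} \|_{\beta} > 0$, the operator $V$ is positive definite, and $V^{-1}$ is a nonnegative combination of $I$ and $\Phi_{n}$.
Define $\alpha \in (\frac{1}{2}, 1)$ by $\frac{1}{\alpha} + \frac{1}{\beta} = 2$.
The Schatten norms of orders $2\alpha$ and $2\beta$ are dual, as are the Hilbert norms defined by $V$ and $V^{-1}$.
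So the inequality in \eqref{eq:V} is equivalent to the hypothesis of Lemma \ref{lem:tensor} for $W = V^{-1}$.
Applying the lemma and then duality again, we obtain
\begin{align}
\langle \psi | (V^{-1})^{\otimes N} | \psi \rangle \le \| \bvec{p}(\psi) \|_{\alpha} , \qquad
\| \bvec{p}(\psi) \|_{\beta} \le \langle \psi | V^{\otimes N} | \psi \rangle .
\label{eq:VN}
\end{align}
Averaging the second inequality gives $E_{\beta}(\rho^{\otimes N}) \ge N \Lambda_{\beta}$.

Finally, the order $1$ follows by a limit with $N$ fixed, since $H_{\alpha}(X \mid Y) \to H(X \mid Y)$ uniformly for a fixed alphabet of $X$.
\end{IEEEproof}

The orders above one describe preparation with too little entanglement.
Let $f_{N}(R)$ be the maximum of the fidelity $\| \sqrt{\rho^{\otimes N}} \sqrt{\sigma} \|_{1}^{2}$ over states $\sigma$ with $\SN(\sigma) \le \mathrm{e}^{NR}$.

\begin{corollary}
\label{cor:exponent}
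For $\rho = \rho_{n,F}$ with $\frac{1}{n} < F < 1$, and for $R > 0$,
\begin{align}
\lim_{N \to \infty} - \frac{1}{N} \ln f_{N}(R) = \sup_{\beta > 1} \frac{\beta-1}{\beta} (\Lambda_{\beta} - R) .
\label{eq:exponent}
\end{align}
\end{corollary}

Corollary \ref{cor:exponent} is proved in Appendix \ref{app:exponent}.
We close with the relation between the two entanglement costs.

\begin{corollary}
\label{cor:region}
Every $n$-dimensional isotropic state satisfies $\mathrm{e}^{E_{0}^{\infty}} = L_{n}(E_{1}^{\infty})$.
Over entangled two-qubit states, the pair $(E_{1}^{\infty}, \mathrm{e}^{E_{0}^{\infty}})$ fills exactly the region
\begin{align}
\{ (h, c) \mid 0 < h \le \ln 2 , \ L_{2}(h) \le c \le 2 \} .
\end{align}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:region}]
The first claim is trivial for $F \le \frac{1}{n}$, and otherwise follows from Theorem \ref{th:orders} and Fact \ref{fact:si}.
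For an entangled two-qubit state, $c(\rho) = 1 + C(\rho) / \sum_{i} \lambda_{i}$ lies in $[1 + C(\rho), 2]$.
By Theorem \ref{th:main} and Fact \ref{fact:wootters}, the pair lies in the region.
Conversely, for $c \in (1, 2]$, apply $\operatorname{diag}(t, t^{-1})$ to one side of $D_{2}(c)$ and normalize.
The result has $c(\rho) = c$ and $C(\rho) = 2(c-1)/(t^{2} + t^{-2})$, which covers $(0, c-1]$.
\end{IEEEproof}

\section{Conclusion}

Theorems \ref{th:general} and \ref{th:main} determined the zero-error entanglement cost of two-qubit and isotropic states, both asymptotically and for every finite product.
Section \ref{subsect:channels} transferred the result to parallel channel simulation.
For isotropic states, Section \ref{subsect:orders} showed that the bounds of Sakai and Iwata govern any number of copies when $\alpha \ge \frac{1}{2}$, and that all lower orders regularize to the value at $\alpha = \frac{1}{2}$.
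For general states in higher dimensions, we obtained only the bounds of Lemma \ref{lem:kappa} and Corollary \ref{cor:generic}.

\appendices

\section{Proof of Lemma \ref{lem:tensor}}
\label{app:tensor}

We follow King's induction \cite{king1, king2}, which replaces each block of a matrix by its norm.
That replacement fails in general for more than two block rows and columns (see \cite{dgoyz}).
We use the following averaged version, in which $\mathbf{J}$ is the $n \times n$ all-ones matrix.

\begin{lemma}
\label{lem:compress}
Let $1 < q < 2$, and let $Z = (Z_{ij})_{i,j=1}^{n}$ be positive semidefinite, with square blocks of equal size.
Suppose that $\| Z_{ii} \|_{q} = y$ for all $i$, and define
\begin{align}
z \triangleq \bigg( \frac{1}{n(n-1)} \sum_{i \neq j} \| Z_{ij} \|_{q}^{2} \bigg)^{1/2} , \qquad G \triangleq (y-z) I + z \mathbf{J} .
\end{align}
Then $\| G \|_{q} \le \| Z \|_{q}$.
\end{lemma}

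Lemma \ref{lem:compress} is proved in Appendix \ref{app:compress}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:tensor}]
Let $q = 2\alpha$ and $Q_{N}(Z) \triangleq \langle \psi | W^{\otimes N} | \psi \rangle$, where $Z$ is the matrix of $|\psi\rangle$.
We show that $Q_{N}(Z) \le \| Z \|_{q}^{2}$ by induction on $N$.
The case $N = 1$ is the hypothesis.

The map $Z \mapsto a \Tr(Z) I + bZ$ is completely positive.
Hence $Q_{N}(Z) = \sum_{k} \Tr (Z^{\dagger} K_{k} Z K_{k}^{\dagger})$ for some matrices $K_{k}$.
With a singular value decomposition $Z = \sum_{i} s_{i} u_{i} v_{i}^{\dagger}$, the Cauchy--Schwarz inequality gives
\begin{align}
Q_{N}(Z) = \sum_{k,i,j} s_{i} s_{j} (u_{i}^{\dagger} K_{k} u_{j}) \overline{(v_{i}^{\dagger} K_{k} v_{j})} \le \sqrt{ Q_{N}(|Z^{\dagger}|) \, Q_{N}(|Z|) } .
\end{align}
So we may assume that $Z$ is positive semidefinite.

By the theorem of Yamabe and Yujob\^{o} \cite{yy}, every continuous real function on the unit sphere of $\mathbb{R}^{n}$ is constant on some orthonormal basis.
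Apply it to $e \mapsto \| (e^{\dagger} \otimes I) Z (e \otimes I) \|_{q}$.
In the resulting basis of the first tensor factor, the blocks of $Z$ satisfy the assumption of Lemma \ref{lem:compress}.
Therefore
\begin{align}
Q_{N}(Z) & = a \, Q_{N-1} \Big( \sum_{i} Z_{ii} \Big) + b \sum_{i,j} Q_{N-1}(Z_{ij}) \\
& \overset{\text{(a)}}{\le} a (ny)^{2} + b \left( n y^{2} + n(n-1) z^{2} \right)
= Q_{1}(G) \overset{\text{(b)}}{\le} \| G \|_{q}^{2} \overset{\text{(c)}}{\le} \| Z \|_{q}^{2} ,
\end{align}
where (a) uses the induction hypothesis and the triangle inequality, (b) is the case $N = 1$, and (c) is Lemma \ref{lem:compress}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:compress}}
\label{app:compress}

We write $x_{+} = \max\{ x, 0 \}$, and first prove two trace inequalities.
Their common case $t = 0$ is the block matrix inequality behind the theorem of Ando and Lin \cite{al}.

\begin{lemma}
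\label{lem:trace}
Let $H = (H_{ij})_{i,j=1}^{n}$ be Hermitian, with square blocks of equal size and $H_{ii} = 0$.
Let $w_{ij} = w_{ji} \ge 0$ satisfy $w_{ii} = 0$ and $\sum_{i \neq j} w_{ij}^{2} = n(n-1)$.
Then, for $t \ge 0$,
\begin{align}
\Tr (-H-t)_{+}^{2} & \ge \frac{1}{n} \sum_{i \neq j} \Tr (|H_{ij}| - t)_{+}^{2} ,
\label{eq:lower} \\
\Tr (H-t)_{+}^{2} & \le \frac{n-1}{n} \sum_{i \neq j} \Tr \Big( |H_{ij}| - \frac{t w_{ij}}{n-1} \Big)_{+}^{2} .
\label{eq:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:trace}]
Put $P = (H+t)_{+}$ and $K = (-H-t)_{+}$, so that $H + t = P - K$ and $P_{ii} = t + K_{ii}$.
Let $\delta(A) \triangleq \| (|A| - t)_{+} \|_{2}$.
This is the Hilbert--Schmidt distance from $A$ to the operator-norm ball of radius $t$.
Since $P \ge 0$, a singular value of $P_{ij}$ with singular vectors $u, v$ is at most
\begin{align}
\tfrac{1}{2} ( u^{\dagger} P_{ii} u + v^{\dagger} P_{jj} v ) = t + \tfrac{1}{2} ( u^{\dagger} K_{ii} u + v^{\dagger} K_{jj} v ) .
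\end{align}
Hence $\delta(P_{ij})^{2} \le \frac{1}{2} ( \| K_{ii} \|_{2}^{2} + \| K_{jj} \|_{2}^{2} )$.
Also $\delta(H_{ij}) \le \delta(P_{ij}) + \| K_{ij} \|_{2}$ for $i \neq j$.
The triangle and Cauchy--Schwarz inequalities now give
\begin{align}
\Big( \sum_{i \neq j} \delta(H_{ij})^{2} \Big)^{1/2}
\le \sqrt{n-1} \Big( \sum_{i} \| K_{ii} \|_{2}^{2} \Big)^{1/2} + \Big( \sum_{i \neq j} \| K_{ij} \|_{2}^{2} \Big)^{1/2}
\le \sqrt{n} \, \| K \|_{2} ,
\end{align}
which is \eqref{eq:lower}.
Its case $t = 0$ is equivalent to
\begin{align}
\Tr H_{+}^{2} \le \frac{n-1}{n} \Tr H^{2} .
\label{eq:al}
\end{align}

For \eqref{eq:upper}, write $H = H' + H''$, where $H''_{ij}$ is obtained by capping the singular values of $H_{ij}$ at $t w_{ij}/(n-1)$.
Both parts are Hermitian with zero diagonal blocks.
Applied to the scalar matrix $(w_{ij})$, inequality \eqref{eq:al} shows that its largest eigenvalue is at most $n-1$.
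Thus any vector $x$ with blocks $x_{i}$ satisfies $x^{\dagger} H'' x \le \frac{t}{n-1} \sum_{i \neq j} w_{ij} \| x_{i} \| \| x_{j} \| \le t \| x \|^{2}$.
So $H - t \le H'$, and monotonicity of eigenvalues gives $\Tr (H-t)_{+}^{2} \le \Tr (H')_{+}^{2}$.
Applying \eqref{eq:al} to $H'$ proves \eqref{eq:upper}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:compress}]
Put $z_{ij} = \| Z_{ij} \|_{q}$ for $i \neq j$.
Since $Z_{ij} = Z_{ii}^{1/2} K Z_{jj}^{1/2}$ for a contraction $K$, H\"{o}lder's inequality gives $z_{ij} \le y$.
In particular $G \ge 0$.
The claim is trivial if $z = 0$, so let $z > 0$ and $w_{ij} \triangleq z_{ij}/z$.

\emph{Step 1: a determinant inequality.}
For $x > -1$,
\begin{align}
x - \ln(1+x) = \int_{0}^{1} \frac{(-x-t)_{+}^{2}}{(1-t)^{3}} \, \mathrm{d}t + \int_{0}^{\infty} \frac{x^{2} - (x-t)_{+}^{2}}{(1+t)^{3}} \, \mathrm{d}t .
\label{eq:log}
\end{align}
Indeed, both sides and their first derivatives vanish at $0$, and both have second derivative $(1+x)^{-2}$.
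For $w \ge 0$ and $0 \le r < 1$, define
\begin{align}
g_{w}(r) \triangleq \frac{1}{n} \int_{0}^{1} \frac{(r-t)_{+}^{2}}{(1-t)^{3}} \, \mathrm{d}t + \int_{0}^{\infty} \left[ r^{2} - \frac{n-1}{n} \Big( r - \frac{tw}{n-1} \Big)_{+}^{2} \right] \frac{\mathrm{d}t}{(1+t)^{3}} .
\end{align}
Both integrands vanish at $r = 0$ and are nondecreasing and convex in $r$, so the same holds for $g_{w}$.
If $H$ is as in Lemma \ref{lem:trace} and $I + H > 0$, then $\Tr H = 0$ and $\| H_{ij} \|_{\infty} < 1$.
That lemma and \eqref{eq:log} yield
\begin{align}
- \ln \det (I + H) \ge \sum_{i \neq j} \Tr g_{w_{ij}}( |H_{ij}| ) .
\label{eq:det}
\end{align}
Moreover, if $r \ge 0$ and all $r w_{ij} < 1$, then
\begin{align}
\sum_{i \neq j} g_{w_{ij}}( r w_{ij} ) \ge n(n-1) \, g_{1}(r) = - \ln \det ( (1-r) I + r \mathbf{J} ) .
\label{eq:scalar}
\end{align}
For the inequality, note that the $w_{ij}^{2}$ have mean one, the second integrand of $g_{w}(rw)$ is linear in $w^{2}$, and the first is convex in $w^{2}$.
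For the equality, apply \eqref{eq:log} to the eigenvalues $(n-1)r, -r, \dots, -r$ of $r(\mathbf{J} - I)$.

\emph{Step 2: from powers to determinants.}
By scaling, there is a constant $\gamma_{q} > 0$ such that
\begin{align}
x^{q} = \gamma_{q} \int_{0}^{\infty} \left( \frac{x}{s} - \ln \Big( 1 + \frac{x}{s} \Big) \right) s^{q-1} \, \mathrm{d}s \qquad (x \ge 0) ;
\end{align}
the integral converges because $1 < q < 2$.
Let $Z_{0}$ be the block diagonal part of $Z$, and put $H(s) = (Z_{0}+s)^{-1/2} (Z - Z_{0}) (Z_{0}+s)^{-1/2}$.
Since $\Tr Z = \Tr Z_{0}$, we obtain
\begin{align}
\Tr Z^{q} - n y^{q} = - \gamma_{q} \int_{0}^{\infty} \ln \det ( I + H(s) ) \, s^{q-1} \, \mathrm{d}s .
\label{eq:power}
\end{align}

\emph{Step 3: one pair of blocks.}
We claim that, for $i \neq j$ and $g = g_{w_{ij}}$,
\begin{align}
\int_{0}^{\infty} \Tr g( |H_{ij}(s)| ) \, s^{q-1} \, \mathrm{d}s \ge \int_{0}^{\infty} g \Big( \frac{z_{ij}}{y+s} \Big) s^{q-1} \, \mathrm{d}s .
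\label{eq:pair}
\end{align}
We may assume $z_{ij} > 0$.
Choose orthonormal bases of the two blocks in which $Z_{ij}$ is diagonal with entries $\zeta_{k} \ge 0$.
Let $a_{k}, b_{k}$ be the diagonal entries of $Z_{ii}, Z_{jj}$ in these bases, and put $m_{k} = (a_{k}+b_{k})/2$.
Then
\begin{align}
\zeta_{k} \le m_{k} , \qquad \sum_{k} \zeta_{k}^{q} = z_{ij}^{q} , \qquad \sum_{k} m_{k}^{q} \le y^{q} .
\label{eq:sums}
\end{align}
With $A = Z_{ii}+s$ and $B = Z_{jj}+s$, we have $Z_{ij} = A^{1/2} H_{ij}(s) B^{1/2}$.
Let $\sigma_{1} \ge \sigma_{2} \ge \cdots$ be the singular values of $H_{ij}(s)$.
For an index set $S$, the corresponding rows of $A^{1/2}$ have the form $A_{S}^{1/2} U$, where $A_{S}$ is the principal submatrix and $UU^{\dagger} = I$.
The same holds for $B$.
Taking determinants and using Hadamard's inequality, we get
\begin{align}
\prod_{k \in S} \zeta_{k} \le \sqrt{ \det A_{S} \det B_{S} } \ \prod_{l=1}^{|S|} \sigma_{l} \le \prod_{k \in S} (m_{k}+s) \prod_{l=1}^{|S|} \sigma_{l} .
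\end{align}
So $(\sigma_{l})$ weakly log-majorizes, and hence weakly majorizes, the sequence $(\zeta_{k}/(m_{k}+s))$.
As $g$ is nondecreasing and convex, $\Tr g(|H_{ij}(s)|) \ge \sum_{k} g( \zeta_{k}/(m_{k}+s) )$.

The function
\begin{align}
\varphi(u) \triangleq \int_{0}^{\infty} g \Big( \frac{1}{u^{1/q}+s} \Big) s^{q-1} \, \mathrm{d}s \qquad (u \ge 1)
\end{align}
is nonincreasing and convex, because $u \mapsto 1/(u^{1/q}+s)$ is.
By rescaling $s$, Jensen's inequality, and \eqref{eq:sums}, the left-hand side of \eqref{eq:pair} is at least
\begin{align}
\sum_{k : \zeta_{k} > 0} \zeta_{k}^{q} \, \varphi( m_{k}^{q} / \zeta_{k}^{q} ) \ge z_{ij}^{q} \, \varphi( y^{q} / z_{ij}^{q} ) .
\end{align}
The last expression is the right-hand side of \eqref{eq:pair}.

\emph{Step 4: summation.}
Combine \eqref{eq:power}, \eqref{eq:det}, \eqref{eq:pair}, and \eqref{eq:scalar} with $r = z/(y+s)$.
This gives
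\begin{align}
\Tr Z^{q} - n y^{q} \ge - \gamma_{q} \int_{0}^{\infty} \ln \det \Big( \frac{G+s}{y+s} \Big) s^{q-1} \, \mathrm{d}s = \Tr G^{q} - n y^{q} ,
\end{align}
where the equality is \eqref{eq:power} for $G$.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:exponent}}
\label{app:exponent}

\begin{IEEEproof}[Proof of Corollary \ref{cor:exponent}]
Let $M = \lfloor \mathrm{e}^{NR} \rfloor$ and $\beta > 1$, and take $V$ and $\alpha$ as in \eqref{eq:V} and \eqref{eq:VN}.
A unit vector of Schmidt rank at most $M$ has $\| \bvec{p}(\psi) \|_{\alpha} \le M^{1/\alpha - 1} = M^{(\beta-1)/\beta}$.
If $\SN(\sigma) \le M$, the Cauchy--Schwarz inequality and \eqref{eq:VN} therefore give
\begin{align}
\big\| \sqrt{\rho^{\otimes N}} \sqrt{\sigma} \big\|_{1}^{2} \le \Tr [ \rho^{\otimes N} V^{\otimes N} ] \, \Tr [ \sigma (V^{-1})^{\otimes N} ] \le \mathrm{e}^{- N \frac{\beta-1}{\beta} (\Lambda_{\beta} - R)} .
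\end{align}
This proves one direction of \eqref{eq:exponent}.

For the other direction, consider probability measures $\mu$ on $\mathcal{P}_{n}$ with $\int \| \bvec{p} \|_{1/2} \, \mathrm{d}\mu \ge nF$.
They form a compact convex set.
The function
\begin{align}
e(\mu, t) \triangleq - \ln \int \| \bvec{p} \|_{1/(1-t)} \, \mathrm{d}\mu - tR , \qquad t \in [0, 1] ,
\end{align}
is continuous, convex in $\mu$, and concave in $t$ by H\"{o}lder's inequality.
For $0 < t < 1$, its minimum over $\mu$ is $t(\Lambda_{1/(1-t)} - R)$.
By the minimax theorem, there is a $\mu$ for which $\max_{t} e(\mu, t)$ equals the right-hand side of \eqref{eq:exponent}.
Divide $\mathcal{P}_{n}$ into small cells, and move the mass of each cell to its barycenter.
This preserves the constraint, since $\| \cdot \|_{1/2}$ is concave, and changes $e$ by an arbitrarily small amount.
So it suffices to achieve $\max_{t} e(\mu, t)$ when $\mu$ is the law of $P_{X|Y}(\cdot \mid Y)$ for a finitely valued pair $(X, Y)$.

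Let $|\psi_{y}\rangle = \sum_{x} \sqrt{P_{X|Y}(x \mid y)} |xx\rangle$ and $\omega = \sum_{y} P_{Y}(y) \psi_{y}$.
Since $\Tr \omega \Phi_{n} \ge F$, twirling and mixing with a separable state convert $\omega$ into $\rho$.
Such an operation neither lowers the fidelity nor raises the Schmidt number, so it suffices to approximate $\omega^{\otimes N}$.

For $\bvec{y} = (y_{1}, \dots, y_{N})$, keep the $M$ largest Schmidt terms of $\bigotimes_{i} |\psi_{y_{i}}\rangle$.
Let $\pi_{\bvec{y}}$ be their total weight, and put $\bar{\pi} = \sum_{\bvec{y}} P_{Y}^{N}(\bvec{y}) \pi_{\bvec{y}}$.
Mix the normalized truncations with probabilities $P_{Y}^{N}(\bvec{y}) \pi_{\bvec{y}} / \bar{\pi}$.
By Uhlmann's theorem, this mixture has fidelity at least $\bar{\pi}$ with $\omega^{\otimes N}$.
Keeping instead up to $M$ terms from one conditional type class gives a lower bound on $\pi_{\bvec{y}}$.
The method of types thus yields
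\begin{align}
\limsup_{N \to \infty} - \frac{1}{N} \ln \bar{\pi}
& \le \min_{Q_{XY}} \max_{t \in [0,1]} \left\{ D(Q_{XY} \| P_{XY}) + t ( H_{Q}(X \mid Y) - R ) \right\} \\
& = \max_{t \in [0,1]} e(\mu, t) .
\end{align}
In the last step, the minimum and maximum are exchanged because the expression is convex in $Q_{XY}$ and linear in $t$.
The minimum is then evaluated by the Gibbs variational formula, first over $Q_{X|Y}$ and then over $Q_{Y}$.
\end{IEEEproof}

\end{document}
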